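# Oblivious Reductions from Bottleneck Paths to Graphical Games with Positive Payoffs Need Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorbachev (2026) reduced the $s$–$t$ bottleneck path (BP) problem to deterministic graphical games (DGGs). His reduction is *oblivious*: the game depends only on the graph, and each terminal pays an edge weight or a constant. The game has $O(m)$ edges, but it requires all weights to lie below the payoff $0$ of an infinite play. We show that this requirement is essential. For all large $n$ and $n\le m\le n^2$, there is an undirected graph with at most $n$ vertices and $m$ edges on which every oblivious reduction that is correct for positive weights needs $\Omega(nm/\log^{12}n)$ edges. The game may contain arbitrary cycles, and $O(nm)$ edges suffice. Consequently, handing the infinite plays of a DGG to the other player, while preserving its value as a function of the payoffs, can require a nearly quadratic increase in size.

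For every fixed $\varepsilon>0$, the lower bound persists when a Büchi condition lets the maximizing player win some infinite plays, provided that every strongly connected subgraph avoiding the Büchi set has at most $m^{1-\varepsilon}$ edges.

## 1 Introduction

An instance of the $s$–$t$ bottleneck path (BP) problem consists of a graph $G=(V,E)$ with $n$ vertices and $m$ edges, two vertices $s$ and $t$, and real edge weights $w$. Its value is
$$\operatorname{bp}_G(w):=\min_{P:s\leadsto t}\ \max_{e\in P}w(e).$$
Gabow and Tarjan [10] showed how to compute it in $O(m\log^*n)$ time with comparisons, even when $G$ is directed.

In a *deterministic graphical game* (DGG), a model due to Washburn [24], two players called Min and Max move a token through a finite directed graph from a given start vertex. Each vertex with outgoing edges belongs to one player, who selects the next edge there. The other vertices are terminals and carry payoffs. A finite play pays the payoff of its terminal, and an infinite play pays $0$. Min wants a small outcome and Max a large one.

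Andersson, Hansen, Miltersen, and Sørensen [4] compute the value of a DGG in nearly linear time. Chechik, Kaplan, Thorup, Zamir, and Zwick [8] proposed a linear-time algorithm, which Gorbachev [12] refuted. The faulty step treats the two players symmetrically in a game with positive payoffs. In such a game Max has to reach a terminal, whereas Min is content to move forever.

Gorbachev also constructed a game with $O(m)$ edges whose value is $\operatorname{bp}_G(w)$. Min walks from $s$ towards $t$, and Max may stop her on any edge and collect its weight. To keep Min from walking in circles, the weights are first placed below the payoff of an infinite play. His counterexample thus concerns positive payoffs, while his reduction produces negative ones. This suggests the following question.

> *Is there an equally small game whose value is the bottleneck value when the weights are positive?*

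We show that there is not. Call a reduction *oblivious* if the game depends only on $G$, $s$, and $t$, and each terminal pays an edge weight or a constant. At every density, some undirected graph requires $\Omega(nm/\log^{12}n)$ edges in any oblivious reduction that is correct for weights in $\{1,2\}$ (Corollary 5.2). Giving Min a move counter uses $O(nm)$ edges, so this obvious remedy is optimal up to a polylogarithmic factor.

It follows that an $M$-edge game in which infinite plays favor one player can need $\Omega(M^2/\log^{12}M)$ edges when they favor the other (Corollary 5.3). In particular, the symmetry assumed in [8] cannot be restored by a nearly linear rewriting of the game that ignores the payoffs and preserves the value.

Our main result, Theorem 5.1, also covers mixtures of the two conventions. Mark any set of vertices, and let an infinite play favor Min exactly when it visits marked vertices infinitely often. The lower bound holds unless a *single* strongly connected unmarked subgraph has more than $m^{1-\varepsilon}$ edges. Gorbachev's game has no marks and only $O(m)$ edges. The necessary size therefore stays at nearly $nm$ while the permitted subgraphs grow to $m^{1-\varepsilon}$ edges, and drops to $O(m)$ once they may have $O(m)$ edges.

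These are bounds on the size of games. They do not bound the running time of comparison-based algorithms, and they do not apply to reductions that inspect the weights.

**Earlier work.** Pauly [18] relates games with variable terminal payoffs to monotone circuits. Acyclic games are exactly $(\min,\max)$-circuits, so the acyclic case of our theorem is a monotone circuit bound for $s$–$t$ connectivity; see Jukna [14] for that problem. Rivest [22] showed that cycles can shrink monotone circuits by a constant factor. A circuit bound cannot give our result by unrolling the game, since unrolling may square the size and $nm\le m^2$.

Lower bounds for cyclic monotone circuits are known, for instance for triangle detection; see Cavalar and Oliveira [7]. They concern least fixed points, under which connectivity has linear size. Positive payoffs correspond to greatest fixed points. The closest result to our combinatorial bound is due to Eppstein [9], who proved that non-adaptive shortest-path algorithms need $\Omega(nm/\log n)$ edge relaxations. Our schedules may also create shortcuts between arbitrary vertices and repeat a batch of steps for free.

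**Techniques.** We use the approximation method of Razborov [21] and Alon and Boppana [1], with robust sunflowers [3, 6, 23] and with many-valued approximators in the spirit of Pudlák [20]. Paths and two-colorings serve as test inputs, as in Karchmer and Wigderson [16]. Replacing each vertex by many copies is the idea behind lifting theorems [11, 17], and tracking known pairs of vertices follows Potechin [19].

To deal with cycles, we approximate Max's progress measure [15] instead of the winner. After a random restriction, the approximate measure of an average game vertex takes only constantly many values. Sorting these values unrolls the game at constant average cost per vertex.

## 2 Game Forms and Marked Vertices

All logarithms are binary. BP instances are undirected unless stated otherwise, and $s$ and $t$ are connected.

A *game form* over $E$ is a game graph with a nonterminal start vertex $g_0$, in which each terminal is labeled by an edge of $E$ or by a constant in $\mathbb R\cup\{\pm\infty\}$. Labels may repeat. Given weights $w$, a terminal labeled $e$ pays $w(e)$. The *size* of a form is its number of edges.

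Some nonterminals of a form are *marked*. An infinite play pays $0$ if it visits marked vertices infinitely often, and $+\infty$ otherwise. An ordinary DGG is *fully marked*, and a form without marks is *unmarked*. An *unmarked component* is a strongly connected component of the subgraph induced by the unmarked nonterminals.

A form *decides* $G$ if, for every $w\in\{1,2\}^E$, Min can force an outcome of at most $1$ exactly when $\operatorname{bp}_G(w)=1$. This model also covers multi-stage games [13], in which each strongly connected component has its own payoff for infinite plays: mark the components whose payoff is at most $1$.

There are two basic constructions. After each edge is replaced by two opposite arcs, the reduction of [12] gives an unmarked form of size at most $6m$ and value $\operatorname{bp}_G(w)$.

The second construction is the Bellman–Ford recurrence. Start at $(s,n-1)$. Every vertex $(t,i)$ is a terminal paying $-\infty$, and $(v,0)$ pays $+\infty$ for $v\ne t$. At any other reachable $(v,i)$, Min chooses an edge $e=\{v,u\}$, and Max either takes $w(e)$ or moves to $(u,i-1)$. This form has size $O(nm)$ and value $\operatorname{bp}_G(w)$. It is acyclic, so its marks are irrelevant.

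**Lemma 2.1.** *Suppose that a form of size $S$ decides $G$, and that its unmarked components have at most $b$ edges each, where $b\ge1$. Then $G$ is decided by a form with $S$ nonterminals and at most $S$ terminals, in which each nonterminal $g$ has two (possibly equal) successors $g',g''$ and each unmarked component has at most $b$ vertices.*

*Proof.* Let $e_1,\dots,e_j$ be the edges leaving a nonterminal $v$. If $v$ is unmarked, list the edges inside its unmarked component first. Replace $v$ by vertices $v_1,\dots,v_j$ with the owner and mark of $v$, where $v_1$ takes the role of $v$. The successors of $v_i$ are the head of $e_i$ and $v_{i+1}$, except that $v_j$ has the head of $e_j$ twice. Delete terminals without incoming edges. This preserves the outcomes that each player can force.

If $v_i$ lies on an unmarked cycle, then some $e_{i'}$ with $i'\ge i$ lies inside the old component of $v$, and hence so does $e_i$. Thus a new unmarked component is a single vertex, or its vertices correspond to distinct edges of one old component. ∎

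Fix a form as in Lemma 2.1. Let $\Lambda:=\{0,1,\dots,S,\infty\}$, with the convention $S+1=\infty$. Put $\mu_g:=1$ if $g$ is marked and $\mu_g:=0$ otherwise. Define the monotone operation
$$\varphi_g(x,y):=\begin{cases}\mu_g+\max\{x,y\}&\text{if $g$ belongs to Min,}\\ \mu_g+\min\{x,y\}&\text{if $g$ belongs to Max.}\end{cases}$$
It counts visits to marked vertices, which Min wants to be numerous. Call a terminal *low* if it pays at most $1$.

**Lemma 2.2.** *Fix the weights.*

*(a) If Min can force an outcome of at most $1$, then some subgraph $D$ contains $g_0$, one outgoing edge of each of its Min vertices, and both outgoing edges of each of its Max vertices, and has only low terminals and no unmarked cycle.*

*(b) Otherwise, there is a map $\pi$ from the vertices to $\Lambda$ that is $\infty$ on low terminals and $0$ on other terminals, with $\pi(g_0)<\infty$ and $\pi(g)\ge\varphi_g(\pi(g'),\pi(g''))$ for every nonterminal $g$.*

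*Proof.* For this proof, give each terminal a self-loop and mark the low terminals. Min's goal is then to visit marked vertices infinitely often. This is a Büchi game, so the winner has a positional winning strategy [25]. For (a), take the part of the form that is reachable from $g_0$ under Min's strategy.

For (b), fix Max's strategy. Let $\pi(g)$ be the supremum of the number of marked visits over all plays from $g$ that follow it. A play with more than $S$ such visits reaches a low terminal or repeats a marked vertex. In both cases some play from $g$ that follows the strategy has infinitely many marked visits. Hence $\pi(g)\in\Lambda$ and $\pi(g_0)\le S$. The inequalities follow by considering the first move. ∎

## 3 A Lower Bound for Triangle Schedules

Let $H$ be a graph on $U\cup\{s,t\}$. A *triangle* is any set of three vertices, adjacent or not. A *schedule* is a sequence of *rounds*, each a set of triangles. Its *size* is the sum of the cardinalities of its rounds.

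A schedule is run on a simple $s$–$t$ path $P$ of $H$ as follows. Initially, the *known* pairs of vertices are the edges of $P$. During a round, as long as one of its triangles contains exactly two known pairs, the third pair becomes known. Known pairs therefore always consist of vertices of $P$. The schedule is *complete* if $\{s,t\}$ becomes known for every $P$. Replacing consecutive rounds by their union preserves completeness.

Our hard graph is a de Bruijn graph. For integers $1\le\sigma\le\lambda$, put
$$h:=2^\lambda,\qquad d:=2^\sigma,\qquad k:=\lceil\lambda/\sigma\rceil,\qquad q:=\lfloor h/(128k^2)\rfloor,$$
and assume $q\ge1$. The graph $H_{h,d}$ has $U=\{0,1\}^\lambda$. Two distinct strings are adjacent if the last $\lambda-\sigma$ bits of one are the first $\lambda-\sigma$ bits of the other. Both $s$ and $t$ are adjacent to all of $U$. There are at most $hd$ edges inside $U$.

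Let $\ell:=8kq$ and $N:=(\ell-1)\sigma+\lambda$. For $1\le i\le\ell$, the *frame* of position $i$ is the set of indices $(i-1)\sigma+1,\dots,(i-1)\sigma+\lambda$. Given $\xi\in\{0,1\}^N$, let $x_i\in U$ be the substring in this frame, and put $x_0:=s$ and $x_{\ell+1}:=t$. Positions at distance at least $k$ have disjoint frames, and two different frames together cover at least $\lambda+\sigma$ indices.

Call $\xi$ *simple* if the $x_i$ are distinct. In that case they form an $s$–$t$ path of $H_{h,d}$.

**Lemma 3.1.** *At least $2^{N-q}$ strings are simple.*

*Proof.* We use the Lovász local lemma [2, Lemma 5.1.1] in the following form. Suppose that each of $J$ events is determined by some of a set of independent bits, shares bits with at most $\Delta$ other events, and has probability at most $y(1-y)^\Delta$, where $0\le y<1$. Then with probability at least $(1-y)^J$ none of them occurs.

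Choose $\xi$ uniformly. For $i<j$, the event $x_i=x_j$ has probability $1/h$, since it prescribes each of $\lambda$ bits to equal an earlier bit. It shares bits with at most $4k\ell\le h/4$ other such events. As $(1-2/h)^{h/4}\ge1/2$, we may take $y=2/h$. Thus $\xi$ is simple with probability at least
$$(1-2/h)^{\ell^2/2}\ge4^{-\ell^2/h}\ge2^{-q},$$
where the last step uses $\ell/h\le1/(16k)$. ∎

**Lemma 3.2.** *A complete schedule for $H_{h,d}$ with at most $q$ rounds has a round with more than $hd/(2^{20}k^2)$ triangles.*

*Proof.* Let $B$ be the largest cardinality of a round. We use the schedule to compress every simple string.

Split the positions $1,\dots,\ell$ into $q$ consecutive *windows* of length $8k$. Let $c_i$ be the midpoint of window $i$, which is a half-integer. Fix a simple string and run the schedule on its path, deriving one pair per step. We identify the vertices of the path with their positions. A pair is *long* if its positions differ by more than $2k$, and it *crosses* $i$ if $c_i$ lies between them.

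Initially no long pair is known. At the end, the long pair $\{s,t\}$ is known and crosses every $i$. Let $\tau_i$ be the first step that derives a long pair crossing $i$, and let $T_i$ be the triangle used in that step.

*Anchors.* One of the two previously known pairs in $T_i$ also crosses $i$, so it is not long. Call it $\{u,v\}$, and let $z$ be the third position. Both $u$ and $v$ are at distance less than $2k$ from $c_i$.

If $z$ is at distance at least $k$ from both $u$ and $v$, call $z$ the *anchor* of $i$. Otherwise, all three positions are at distance less than $3k$ from $c_i$. Since $T_i$ contains a long pair, one of its two extreme positions is then at distance more than $k$ from the other two, and we take it as the anchor. In both cases, call the remaining two positions *hidden*. We have two properties.

1. The hidden positions of $i$ are at distance less than $3k$ from $c_i$. Their frames are disjoint from the frame of the anchor of $i$, if it has one, and from the frames of all positions outside window $i$.
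2. If the anchor of $i$ is outside window $i$, then $\tau_j<\tau_i$ for every window $j$ lying strictly between the anchor and window $i$.

The first property follows from the construction. For the second, the anchor must be $z$, and it is at distance more than $2k$ from $u$ and $v$. One of $\{z,u\}$ and $\{z,v\}$ was known before step $\tau_i$. That pair is long and crosses $j$.

Draw an arc from $i$ to $j\ne i$ if window $j$ contains the anchor of $i$. All outdegrees are at most one, so the underlying graph is $3$-colorable. Choose an independent set $I$ of $r:=\lceil q/3\rceil$ windows, and erase the bits in the frames of their hidden positions. By the first property and independence, this erases at least $r(\lambda+\sigma)$ bits and leaves the anchors of all $i\in I$ intact.

*Encoding.* Record the following data.

- The set $I$ and the hidden positions of its windows. There are at most $2^q(6k)^{2r}$ possibilities.
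- The bits that were not erased. Given the first item, there are at most $2^N(hd)^{-r}$ possibilities.
- The triangles $T_i$ for $i\in I$, listed in order of $\tau_i$ but without the indices $i$. Their round numbers are nondecreasing, so there are at most $\binom{q+r-1}{r}B^r\le2^{q+r}B^r$ possibilities.
- For each listed triangle, which of its vertices occupy the anchor, the left hidden position, and the right hidden position. Also record whether its window contains the anchor, lies to its left, or lies to its right. There are at most $18^r$ possibilities.

*Decoding.* Process the listed triangles in order. The anchor vertex determines its own position: it is $s$ or $t$, or it occurs in exactly one intact frame because the string is simple. If the window contains the anchor, we have found the window. Otherwise, the anchor lies in no window of $I$. By the second property, the correct window is then the nearest unprocessed window of $I$ in the recorded direction. Write the other two vertices into the hidden frames of that window. In the end the whole string is recovered.

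By Lemma 3.1 and $q\le3r$,
$$1\le2^{3q+r}\left(\frac{648k^2B}{hd}\right)^r\le\left(\frac{2^{10}\cdot648\,k^2B}{hd}\right)^r.$$
Hence $B>hd/(2^{20}k^2)$. ∎

**Corollary 3.3.** *Let $B_0:=hd/(2^{21}k^2)$. A complete schedule for $H_{h,d}$ with at most $B_0$ triangles in each round has size greater than $(q-1)B_0$.*

*Proof.* Suppose not. Merge consecutive rounds, closing a group as soon as its cardinalities sum to at least $B_0$. This gives a complete schedule with at most $q$ rounds of at most $2B_0$ triangles each, contrary to Lemma 3.2. ∎

## 4 From a Game to a Triangle Schedule

Let $H$ be a graph on $U\cup\{s,t\}$ in which $s$ and $t$ are not adjacent. Its *blow-up* $H^{(K)}$ has $K$ copies of each vertex of $U$ and one copy each of $s$ and $t$. Two copies are adjacent when their originals are.

This section proves the following statement.

**Proposition 4.1.** *For every fixed $\delta\in(0,1/2]$ there is an integer $K=\Theta(\log^2n)$ such that the following holds for all large $n$. Suppose that $G=H^{(K)}$ has at most $n$ vertices and is decided by a form of size $S\le n^3$ whose unmarked components have at most $b$ edges each, where $b\ge1$. Then $H$ has a complete schedule of size at most $2^{14}S$ with at most $125\,b\,n^{3\delta}$ triangles in each round.*

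We assume that the form is as in Lemma 2.1. A *coloring* of $G$ or $H$ assigns $0$ or $1$ to each vertex, with $0$ at $s$ and $1$ at $t$.

A *literal* is a pair $(v,i)$ with $v\in V(G)\setminus\{s,t\}$ and $i\in\{0,1\}$. A *term* $\alpha$ is a set of literals on distinct vertices, and $\operatorname{var}(\alpha)$ is the set of these vertices. We regard a coloring of $G$ as a term too.

For a coloring $y$ of $G$, give weight $1$ to the edges whose ends have equal colors and weight $2$ to the others. The bottleneck value is then $2$. Let $\pi_y$ be the map from Lemma 2.2(b) for these weights.

### 4.1 Sparse approximations of the progress measure

A family of $j$-element sets is *$L$-spread* if every nonempty set $T$ lies in at most $L^{j-|T|}$ of its members. We use the following estimate of Rao and Tao, which builds on [3].

**Lemma 4.2** (Bell, Chueluecha, and Warnke [5, Theorem 3], with sampling probability $1/2$). *There is a constant $C_0\ge1$ with the following property. Let $j\ge2$, $0<\eta\le1/2$, and $L\ge2C_0\log(j/\eta)$. If an $L$-spread family of $j$-element subsets of a finite set has at least $L^j$ members, then a uniformly random subset contains a member with probability greater than $1-\eta$.*

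The statement also holds for $j=1$, where the failure probability is at most $2^{-L}$.

If the members are terms, the random set of literals may be replaced by a uniformly random coloring. To see this, make the replacement one vertex $v$ at a time, conditioning on all other choices. No member contains both literals of $v$. So either success is certain, or it means choosing a literal from a certain set of $0$, $1$, or $2$ literals of $v$. The replacement changes the respective probabilities from $0,\frac12,\frac34$ to $0,\frac12,1$.

Fix the parameters
$$\omega:=\lceil\log n\rceil,\qquad \eta:=\frac{(4n)^{-\omega}}{4\omega n^6},\qquad L:=\lceil2C_0\log(\omega/\eta)\rceil,\qquad p:=\lceil4/\delta\rceil,\qquad K:=6^pL.$$
Both $L$ and $K$ are $\Theta(\log^2n)$.

A *table* is a function $a$ from the terms of size at most $\omega$ to $\Lambda$. Its *support* consists of the terms with nonzero entries. It is *sparse* if, for every term $\beta$ and every $j\ge1$, at most $L^j$ terms of the support contain $\beta$ and have size $|\beta|+j$.

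We assign a table $a_g$ to every game vertex $g$. For a term $\gamma$ of any size, write
$$F_g(\gamma):=\max\{a_g(\alpha):\alpha\subseteq\gamma,\ |\alpha|\le\omega\}.$$
A terminal labeled by a constant of at most $1$ has entry $\infty$ at the empty term. A terminal labeled by an edge has entry $\infty$ at the one or two minimal terms that give its ends equal colors. All other entries of terminal tables are $0$. These tables are sparse and satisfy $F_g(y)=\pi_y(g)$.

**Lemma 4.3.** *The nonterminals have sparse tables such that all entries of $a_{g_0}$ are finite and*
$$F_g(\gamma)\ge\varphi_g\bigl(F_{g'}(\gamma),F_{g''}(\gamma)\bigr)\tag{1}$$
*for every nonterminal $g$ and every term $\gamma$ of size at most $\omega$.*

*Proof.* Start with zero tables at the nonterminals, and apply the following two operations for as long as either is possible. The second operation declares some colorings *spoiled*.

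*Raising.* If (1) fails for $g$ and $\gamma$, set $a_g(\gamma)$ to its right-hand side.

*Shortening.* If $a_g$ is not sparse, choose a violating pair $(\beta,j)$ with $j$ as small as possible. Let $\mathcal F$ be the family of more than $L^j$ terms that witnesses the violation, and let $\alpha^*\in\mathcal F$ have the smallest entry. Replace $a_g(\beta)$ by $\max\{a_g(\beta),a_g(\alpha^*)\}$, and then set $a_g(\alpha^*):=0$. Spoil all colorings that contain $\beta$ but no member of $\mathcal F$.

By the minimality of $j$, the family $\{\alpha\setminus\beta:\alpha\in\mathcal F\}$ is $L$-spread. A shortening therefore spoils at most an $\eta$ fraction of all colorings.

Neither operation decreases any $F_g(\gamma)$. A raising strictly increases one with $|\gamma|\le\omega$, so there are at most $S(S+1)(2n)^\omega$ raisings. The total size of the terms in the supports grows by at most $\omega$ in a raising and drops by at least $1$ in a shortening. Hence the process stops after at most $2\omega n^6(2n)^\omega$ shortenings, and the fraction of spoiled colorings is less than $2^{-\omega}$. The final tables are sparse and satisfy (1).

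Let $y$ be a coloring that is never spoiled. We claim that $F_g(y)\le\pi_y(g)$ holds throughout, for all $g$. A raising affects $F_g(y)$ only if $\gamma\subseteq y$, and then the new entry is at most $\varphi_g(\pi_y(g'),\pi_y(g''))\le\pi_y(g)$. A shortening could affect $F_g(y)$ only if $\beta\subseteq y$. But then $y$ contains a member of $\mathcal F$, whose entry was at least $a_g(\alpha^*)$, so $F_g(y)$ does not change. This proves the claim.

Every term $\alpha$ of size at most $\omega$ lies in at least a $2^{-\omega}$ fraction of the colorings, and hence in an unspoiled coloring $y$. Thus $a_{g_0}(\alpha)\le\pi_y(g_0)<\infty$. ∎

### 4.2 Restricting to one copy of $H$

Choose one copy of each vertex of $U$, uniformly and independently, and let $R$ be the set of chosen copies. A term *survives* if all its vertices are in $R$. For every game vertex $g$, let $X_g$ be the sum of $2^{|\alpha|}$ over the surviving terms $\alpha$ in the support of $a_g$.

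**Lemma 4.4.** $\mathbb E[X_g^p]\le2^p$.

*Proof.* All sums below range over the support of $a_g$. Fix a set $A\subseteq V(G)\setminus\{s,t\}$ and a number $c\ge1$ with $2cL\le K$. Group the terms $\alpha$ by their restriction to $A$ and by the number $j$ of their vertices outside $A$. There are $3^{|A|}$ possible restrictions, and each group has at most $L^j$ terms. Therefore
$$\begin{aligned}\sum_\alpha c^{|A\cup\operatorname{var}(\alpha)|}\Pr[A\cup\operatorname{var}(\alpha)\subseteq R]&\le(3c)^{|A|}\Pr[A\subseteq R]\sum_{j\ge0}(cL/K)^j\\&\le2(3c)^{|A|}\Pr[A\subseteq R].\end{aligned}\tag{2}$$
Writing $A_p:=\operatorname{var}(\alpha_1)\cup\dots\cup\operatorname{var}(\alpha_p)$, we have
$$\mathbb E[X_g^p]\le\sum_{\alpha_1,\dots,\alpha_p}(2^p)^{|A_p|}\Pr[A_p\subseteq R].$$
Sum over $\alpha_p,\dots,\alpha_1$ in turn, applying (2) with $c=2^p,\,3\cdot2^p,\dots,3^{p-1}2^p$. Each application contributes a factor of $2$, and the last one has $A=\emptyset$. ∎

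For a nonterminal $g$, put $Y_g:=2+X_g+X_{g'}+X_{g''}$. Since $p\ge4$, Lemma 4.4 and Minkowski's inequality give $\mathbb E[Y_g^4]\le8^4$. By Markov's inequality, $\sum_gY_g^4\le2^{13}S$ with probability at least $1/2$. The probability that some $X_g$ exceeds $n^\delta$ is at most $2S\cdot2^p/n^4=o(1)$. We may therefore fix $R$ such that
$$\sum_gY_g^4\le2^{13}S\qquad\text{and}\qquad X_g\le n^\delta\ \text{ for every game vertex }g.\tag{3}$$

Identify $H$ with its copy on $R\cup\{s,t\}$. A coloring $z$ of $H$ is then a term, and we put $f_g(z):=F_g(z)$. Let $V_g$ consist of $s$, $t$, and the vertices of the surviving terms in the support of $a_g$. The function $f_g$ depends only on the colors in $V_g$ and takes at most $1+X_g$ values. By Lemma 4.3, $f_{g_0}$ is finite everywhere.

For each nonterminal $g$, the set $Z_g:=V_g\cup V_{g'}\cup V_{g''}$ has at most $Y_g$ elements. Moreover, every coloring $z$ of $H$ satisfies
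$$f_g(z)\ge\varphi_g\bigl(f_{g'}(z),f_{g''}(z)\bigr).\tag{4}$$
Indeed, each of $f_{g'}(z)$ and $f_{g''}(z)$ is attained by a subterm of $z$ that is empty or is a surviving term of the support. By (3), these two terms have size at most $\delta\log n\le\omega/2$. Applying (1) to their union gives (4).

### 4.3 The schedule

*Proof of Proposition 4.1.* Partition the nonterminals into *blocks*: each marked vertex is a block, and so is each unmarked component. List the marked blocks first. Then list the unmarked components so that every edge between two of them leads from a later one to an earlier one.

The schedule has phases $\theta=0,1,\dots,S$. Phase $\theta$ has one round for each block $C$, in the listed order. This round consists of all triangles inside $Z_g$, for those $g\in C$ for which $\theta$ is a value of $f_g$. After the last phase, one more round contains all triangles inside $V_{g_0}$.

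A nonterminal $g$ contributes at most $Y_g^3$ triangles to each of at most $Y_g$ phases. By (3), the size of the schedule is at most $2\sum_gY_g^4\le2^{14}S$. Since $Y_g\le5n^\delta$, each round has at most $125\,b\,n^{3\delta}$ triangles.

It remains to prove completeness. Run the schedule on a simple $s$–$t$ path $P$ of $H$. Give weight $1$ to the edges of $P$ and weight $2$ to all other edges of $G$. The bottleneck value is $1$, so Lemma 2.2(a) provides a subgraph $D$.

At a given moment, a coloring of $H$ *respects* a vertex set if it gives equal colors to the ends of every known pair inside that set. Call $g$ *$\theta$-settled* if $f_g(z)>\theta$ for every coloring $z$ that respects $V_g$. This property persists as more pairs become known. Every vertex is $(-1)$-settled. A terminal of $D$ is labeled by a constant of at most $1$ or by an edge of $P$, so it is $S$-settled from the start.

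We claim that each nonterminal $g$ of $D$ is $\theta$-settled at the end of the round of its block in phase $\theta$. We use induction on the rounds. Within an unmarked block, we treat the successors of $g$ in $D$ before $g$, which is possible because $D$ has no unmarked cycle. The induction hypothesis then gives the following.

- The vertex $g$ is $(\theta-1)$-settled.
- If $g$ is marked, its successors in $D$ are $(\theta-1)$-settled.
- If $g$ is unmarked, its successors in $D$ are $\theta$-settled, since each is a terminal, lies in an earlier block, or has been treated within the same block.

Suppose that $z$ respects $V_g$ at the end of the round and that $f_g(z)\le\theta$. By the first item, $f_g(z)=\theta$, so the round contains all triangles inside $Z_g$. Being equal or forming a known pair is thus an equivalence relation on $Z_g$.

Define a coloring $z^*$ that agrees with $z$ outside $Z_g$ as follows. A class that meets $V_g$ receives the common color that $z$ gives to its vertices in $V_g$. Every other class receives color $0$. Then $z^*$ agrees with $z$ on $V_g$ and respects $Z_g$. By the last two items, $f_u(z^*)\ge\theta+1-\mu_g$ for each successor $u$ of $g$ in $D$. This covers one successor if $g$ belongs to Min, and both if $g$ belongs to Max. In either case, (4) gives
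$$f_g(z)=f_g(z^*)>\theta,$$
a contradiction. The claim follows.

In the end $g_0$ is $S$-settled, and the known pairs inside $V_{g_0}$ define an equivalence relation. If $\{s,t\}$ were not known, coloring the class of $t$ with $1$ and all other vertices with $0$ would respect $V_{g_0}$. The function $f_{g_0}$ would be infinite on this coloring, which is impossible. Hence $\{s,t\}$ is known. ∎

## 5 The Lower Bound for Games

Fix $\varepsilon\in(0,1)$, let $n$ be large, and let $n\le m\le n^2$. Take $K$ from Proposition 4.1 with $\delta:=\varepsilon/4$. Choose first $h$ and then $d$ as the largest powers of two satisfying
$$h\le\min\Bigl\{\frac n{2K},\frac m{4K^2}\Bigr\},\qquad d\le\min\Bigl\{h,\frac m{2hK^2}\Bigr\}.$$
Then $2\le d\le h$. Let $G:=H_{h,d}^{(K)}$. This graph has $hK+2\le n$ vertices and at most $hdK^2+2hK\le m$ edges.

**Theorem 5.1.** *Every game form that decides $G$ has size $\Omega(nm/\log^{12}n)$ or has an unmarked component with more than $m^{1-\varepsilon}$ edges. If $m\ge n^{1+\varepsilon}$, the size bound improves to $\Omega(nm/\log^6n)$. The implied constants depend only on $\varepsilon$.*

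*Proof.* Since $n\le m\le n^2$, we have $h=\Omega(n/K^2)$ and $h^2=\Omega(m/K^2)$. Hence $hd=\Theta(m/K^2)$. Also $k\le\log n$, so the parameters of Section 3 satisfy $q=\Theta(h/k^2)$ and $B_0=\Theta(m/(K^2k^2))$.

Suppose that a form of size $S$ decides $G$ and that its unmarked components have at most $m^{1-\varepsilon}$ edges each. We may assume $S\le n^3$, as otherwise $S>nm$. Proposition 4.1 gives a complete schedule for $H_{h,d}$ of size at most $2^{14}S$. For large $n$, the number of triangles in each round is at most
$$125\,m^{1-\varepsilon}n^{3\varepsilon/4}\le125\,m^{1-\varepsilon/4}\le B_0.$$
Corollary 3.3 now yields
$$2^{14}S>(q-1)B_0=\Omega\Bigl(\frac{hm}{K^2k^4}\Bigr)=\Omega\Bigl(\frac{nm}{\log^{12}n}\Bigr).$$

If $m\ge n^{1+\varepsilon}$, then $h=\Theta(n/K)$ and $d\ge n^{\varepsilon/2}$, so $k=O(1)$. The same inequality gives $S=\Omega(nm/K^3)=\Omega(nm/\log^6n)$. ∎

**Corollary 5.2.** *For all large $n$ and $n\le m\le n^2$, there is an undirected graph $G$ with at most $n$ vertices and $m$ edges for which every oblivious reduction to a DGG with value $\operatorname{bp}_G(w)$ for all $w\in\{1,2\}^E$ has size $\Omega(nm/\log^{12}n)$. The same holds for a directed graph with at most $2m$ arcs.*

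*Proof.* Apply Theorem 5.1 with $\varepsilon=1/2$. A DGG is fully marked, so it has no unmarked components. For the directed statement, replace each edge by two opposite arcs. Identifying the labels of opposite arcs turns a reduction for this directed graph into one for $G$. ∎

Call two forms *equivalent* if they have the same value for all weights in $\{1,2\}$. In an unmarked form, Min has to reach a low terminal. In a fully marked form, she only has to avoid the other terminals. The last result gives the cost of passing between these reachability and safety games, up to a polylogarithmic factor.

**Corollary 5.3.** *For every large $M$, there is an unmarked form of size at most $M$ whose equivalent fully marked forms all have size $\Omega(M^2/\log^{12}M)$. The same holds with "unmarked" and "fully marked" exchanged. In both directions, size $O(M^2)$ always suffices.*

*Proof.* Take $G$ from Corollary 5.2 with $n=m=\lfloor M/6\rfloor$, and let $\Gamma$ be Gorbachev's unmarked form for $G$. This proves the first statement.

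For the second, consider any unmarked form $\Delta$ whose value $v(w)$ lies in $\{1,2\}$ for all $w\in\{1,2\}^E$. Obtain $\Delta^*$ by exchanging the players, replacing each constant $c$ by $3-c$, and marking every nonterminal. If infinite plays paid $-\infty$, the value of $\Delta^*$ would be $3-v(3-w)$. This number is at least $1$, so letting infinite plays pay $0$ does not change it. Hence, if an unmarked form $\Delta$ is equivalent to $\Gamma^*$, then the fully marked form $\Delta^*$ is equivalent to $\Gamma$. The first statement bounds its size.

For the upper bound, add a counter that allows as many moves as there are nonterminals. A play that exhausts the counter without reaching a terminal receives the original payoff of an infinite play. For every threshold, the player who loses infinite plays has a reachability objective, and wins within this many moves if at all. The value is therefore preserved. The new form is acyclic and has size $O(M^2)$, and its marks may be chosen freely. ∎

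**AI Disclosure.** This paper, including its proofs, was produced by a language model.
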